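# Gaussian random field's anisotropy from a high excursion set: the exact minimax variance

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how accurately the anisotropy of a stationary Gaussian field on $\mathbb R^d$ can be estimated from one excursion set when the threshold is high. The fields are of Matérn type: they have slightly more than two derivatives, rapidly decaying correlations, and a spectral density bounded below by a negative power of the frequency. The standardized threshold $u$ and the mean number $N$ of peaks above it tend to infinity, at arbitrary relative speeds.

Our first contribution is a local minimax lower bound with its sharp constant. For estimating anisotropy, the image is worth $u^2N$ independent draws from the spectral measure. The bound holds even if the values of the field above the threshold are disclosed.

Our second contribution is the limit law, in this regime, of the contour estimator of Cabaña and of Azaïs, Dalmao and De Castro. Its variance exceeds the bound by exactly the factor $\Gamma(d)/\Gamma(\frac{d+1}2)^2$, for every covariance in the class. Its efficiency is thus $\pi/4$ in the plane and $1/2$ in space. The bound is attained by giving the components of the image equal weights. This estimator needs a deterministic recentring, which vanishes for linear deformations of isotropic fields.

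**Keywords** Anisotropy; Contour method; High excursions; Fisher information; Local minimax risk; Malliavin calculus.

## 1 Introduction

### 1.1 How well can anisotropy be estimated from a binary image?

Spatial data often come as a black and white image that records where a random field exceeds a threshold. Azaïs, Dalmao and De Castro [2025] estimate the anisotropy of a stationary Gaussian field from one such image, in any dimension, without knowing the covariance or the threshold. Their contour method extends that of Cabaña [1987]. In their simulations, with thresholds up to two standard deviations, it is nearly as accurate as an oracle that sees the whole field.

When the image records rare events, as in Campbell et al. [2026], the threshold is high. For a smooth Gaussian field the image then consists of small isolated spots. This raises the question: *what is the best accuracy that any method can reach from such an image, and how far from it is the contour method?*

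A lower bound must cope with the lack of a usable likelihood. Each spot is an infinite-dimensional observation, and the empty region between the spots is informative too. Our approach is to regard a change of covariance as a motion of the sample path, and to switch this motion off away from the high peaks. The image does not see the difference. The cost of the remaining motion is given by the isometry formula for Skorokhod integrals, in a window of any size.

Under Assumption $(\mathbb A)$ below, and as $u,N\to\infty$, we obtain the following results.

- *An information bound:* along a smooth perturbation of the covariance that preserves the variance, each peak carries Fisher information at most of order $u^2$, with an explicit constant (Theorem 3).
- *The exact local minimax risk:* it is $V/(u^2N)$, where $V$ is explicit in the fourth spectral moments (Theorem 4 and Corollary 7). It exceeds the risk of the oracle by a factor at least of order $u^{-d-1}e^{u^2/2}$.
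- *The efficiency of the contour method:* its rate is optimal, and its variance is too large by a factor that depends only on $d$ (Theorem 5).
- *An estimator that removes this factor:* it uses only the image when the field is a linear deformation of an isotropic one. Otherwise it needs a recentring that depends on the covariance and the level (Theorem 5).

### 1.2 Outline

Section 1.3 sets up the model and Section 2 reviews earlier work. Section 3.1 gives a Palm formula at high peaks. Sections 3.2 and 3.3 prove the lower bounds, and Section 3.4 finds the limit laws of the estimators. Section 4 discusses the scope of the results. The Appendix proves the auxiliary lemmas.

### 1.3 Notation, assumption and framework

Let $d\ge2$ and let $X$ be a stationary Gaussian field on $\mathbb R^d$. We standardize the field and the threshold, so that $X$ has mean $0$ and variance $1$. Its covariance is $r(t)=\int e^{i\omega\cdot t}f(\omega)\,d\omega$. In general, $\hat g$ is defined by $g(t)=\int e^{i\omega\cdot t}\hat g(\omega)\,d\omega$. We write $\phi$ for the standard Gaussian density, $B(t,R)$ for closed balls, $B_R=B(0,R)$, and $\langle A,H\rangle=\operatorname{tr}(AH)$ for symmetric matrices. Positive constants $c,C$ may change from line to line.

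**Assumption $(\mathbb A)$.**

1. $\int|\omega|^{4+\alpha}f(\omega)\,d\omega<\infty$ for some $\alpha>0$.
2. $f(\omega)\ge c(1+|\omega|)^{-2K}$ for some integer $K$.
3. Outside a bounded set, $r$ coincides with a Schwartz function.

The paths then have locally Hölder second derivatives, $r$ is $C^4$, and $f$ is smooth with bounded derivatives. The assumption holds for Matérn covariances of smoothness greater than $2$. It is preserved by linear changes of variable and by mixing with any Schwartz covariance.

**Observations.** The window is $\mathcal T=(-n,n)^d$. The image is $\mathcal E=\{t\in\mathcal T:X(t)>u\}$ and the level set is $\mathcal L=\{X=u\}$. The image is a function of the *censored field*, which generates
$$\mathcal F=\sigma\big(\max(X(t),u):t\in\mathcal T\big).$$
With $\Lambda=\operatorname{Var}X'(0)$, put
$$\rho=(2\pi)^{-d/2}(\det\Lambda)^{1/2}u^{d-1}\phi(u),\qquad N=\rho\,|\mathcal T|.$$
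To first order, $N$ is the mean number of local maxima above $u$. The *high-level regime* is any sequence of pairs $(n,u)$ with $u\to\infty$ and $N\to\infty$. In this regime $n\ge e^{cu^2}$ eventually.

**Anisotropy.** Let $s(H)=H/\operatorname{tr}H$. The target is $S=s(\Lambda)$. Its eigenvectors are the directions of anisotropy, and its eigenvalues are the parameters $\kappa_i^2$ of Azaïs et al. [2025]. The field is *affine* if $r(t)$ is a function of $t^\top\Lambda t$.

Put $Z=X''(0)+\Lambda X(0)$ and $\mathbf Z=ds_\Lambda[Z]$. For a symmetric matrix $A$,
$$V(A):=\operatorname{Var}\langle A,\mathbf Z\rangle=\int a^2f,\qquad a(\omega)=\frac{\omega^\top A\omega-\langle A,S\rangle|\omega|^2}{\operatorname{tr}\Lambda}.\tag{1}$$
Note that $\int af=0$. If one observed $j$ independent frequencies $\omega_i$ with density $f$, then $\langle A,s(\sum\omega_i\omega_i^\top)\rangle$ would have asymptotic variance $V(A)/j$.

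**Local alternatives.** Let $\mathcal M$ be the set of nonzero, real, even $m\in C_c^\infty(\mathbb R^d)$ with $m(0)=0$. For $m\in\mathcal M$, put
$$h=\hat m/f,\qquad J=\int h^2f.$$
By $(\mathbb A)$, $h$ is a Schwartz function. Hence, for small $\theta$, $r+\theta m$ is a unit-variance covariance satisfying $(\mathbb A)$, with spectral density $f_\theta=(1+\theta h)f$. We write $\mathbb P_\theta$, $\Lambda_\theta$ and $S_\theta$ for the corresponding objects.

## 2 Existing methods

### 2.1 The contour method

For a hypersurface $Q$ with unit normal $\nu$, let $\mathcal C(Q)=\int_Q\nu\nu^\top d\mathcal H^{d-1}$. Its trace is the area $|Q|$. For $H$ positive definite, put
$$Q_H=\{x:x^\top Hx=2\},\qquad\Sigma(H)=s(\mathcal C(Q_H)).$$
The normal at a uniform point of $Q_H$ has density proportional to the inverse Gauss curvature, that is, to $(\nu^\top H^{-1}\nu)^{-(d+1)/2}$. For $H=\Lambda$, this is also the Palm density of the normal along $\mathcal L$ [Azaïs et al., 2025, Theorem 3]. Therefore, at every level,
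$$\mathbb E\int_{\mathcal L\cap\mathcal T}\big(\nu\nu^\top-\Sigma(\Lambda)\big)\,d\mathcal H^{d-1}=0.\tag{2}$$
The next lemma is a matrix form of their inversion theorem. Appendix A.1 gives the short proof.

**Lemma 1.** *The map $\Sigma$ is a diffeomorphism from the positive definite matrices of trace one onto an open set of such matrices.*

The contour estimator is
$$\widehat S_{\rm C}=\Sigma^{-1}\big(s(\mathcal C(\mathcal L\cap\mathcal T))\big),$$
with the value $\mathrm{Id}/d$ when this is undefined. Berzin [2021] and Azaïs et al. [2025] give central limit theorems for contour integrals at a fixed level. Biermé and Desolneux [2025] estimate anisotropy from Lipschitz–Killing curvatures instead. These works study particular estimators. We know of no earlier bound on all estimators that quantifies the effect of the threshold.

### 2.2 High peaks and information bounds

A high peak is nearly a paraboloid, with an exponential overshoot [Lindgren, 1972; Adler, 1981, Chapter 6]. Its shape fluctuates on the scale $1/u$ [Bardeen et al., 1986]. Shapes of individual components are used as descriptors in cosmology [Chingangbam et al., 2021]. Pham [2013] proves a central limit theorem for the excursion volume at a moving level.

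For a fully observed process, efficient estimation of spectral functionals goes back to Hasminskii and Ibragimov [1986]. Writing a score as the conditional expectation of a Skorokhod integral is an idea from the statistics of diffusions [Gobet, 2001; Gloter and Gobet, 2008]. What we add is an integrand localized at the peaks and tuned to give the sharp constant.

## 3 Main results

Assume $(\mathbb A)$ throughout and fix $m\in\mathcal M$. The proofs take place under $\mathbb P_\theta$, with $\theta$ so small that $f/2\le f_\theta\le2f$. Within them, $r,f,\Lambda,h,J$ refer to $\mathbb P_\theta$, and constants are uniform in $\theta$. Limits are taken as $u\to\infty$ and $\theta\to0$. Limiting quantities, as well as $\rho$ and $N$, refer to $\theta=0$.

### 3.1 A Palm formula at high peaks

Let $k$ be the Schwartz function with $\widehat{k*g}=h\hat g$, and put $G=k*X$. This field is smooth, and
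$$\operatorname{Cov}(G(t),X(t'))=m(t-t'),\qquad\operatorname{Var}G(0)=(k*m)(0)=J.$$
We build $(X,G)$ for all $\theta$ from one spectral white noise. The pair then converges in probability in $C^2_{\rm loc}\times C^K_{\rm loc}$ as $\theta\to0$.

Given $X(0)=x$ and $X'(0)=0$, the pair $(X,G)$ has the law of $(xr+Y,\ xm+\widetilde Y)$. The regression residuals $Y,\widetilde Y$ do not depend on $x$. They satisfy $Y''(0)=Z$ and $\widetilde Y(0)=G(0)$.

Fix $L\ge1$, $y_0\ge0$, and a small $\varepsilon>0$ that does not depend on $L$. Call $t$ a *clean peak* with overshoot $y$ if
$$X'(t)=0,\qquad y:=u(X(t)-u)>-y_0,\qquad\|X(t+\cdot)/u-r\|_{C^2(B_{4L})}\le\varepsilon.$$
Choose $\delta_0<1$ with $r''\le-\frac34\Lambda$ on $B_{\delta_0}$. The supremum of $r$ outside this ball is less than $1$. So, for $\varepsilon$ small and $u$ large, a clean peak has the following properties:

- $X''\le-u\Lambda/2$ on $B(t,\delta_0)$, and $X<u-1$ on the rest of $B(t,4L)$. In particular $B(t,4L)$ contains no other clean peak.
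- The set $\{X\ge u-y_0/u\}\cap B(t,4L)$ is convex and lies within $C\sqrt{y+y_0}/u$ of $t$.

For a Borel functional $F$ of $(X,G)$, which may depend on $u$ and $\theta$, let $F^{t,y}$ be its value at $(xr+Y,\ xm+\widetilde Y)(\cdot-t)$ with $x=u+y/u$. Put $\zeta=\|Y\|_{C^2(B_{4L})}+\|\widetilde Y\|_{C^K(B_{4L})}$.

**Lemma 2 (Single peak formula).** *Suppose that $F$ vanishes unless $\max_{B_L}X>u-y_0/u$, and that:*

*(a) $\mathbb E|F|^q\le e^{-u^2/2+o(u^2)}$ for some $q>1$;*

*(b) $|F^{t,y}|\le C(1+|y|+\zeta)^C$ whenever $t\in B_{L+1}$ is a clean peak;*

*(c) $F^{t,y}\to F_\infty^{t,y}$ in probability for almost every $(t,y)$.*

*Then*
$$\frac{\mathbb EF}\rho\longrightarrow\int_{B_{L+1}}\int_{-y_0}^\infty\mathbb E F_\infty^{t,y}\,e^{-y}\,dy\,dt.$$

*Proof.* Let $\mathcal B$ be the event that $\max_{B_L}X>u-y_0/u$ while $B_{L+1}$ contains no clean peak. We first show that $\mathbb P(\mathcal B)\le e^{-(1/2+c)u^2}$.

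Except with probability $e^{-cu^4}$, we have $|X'|\le u^2$ on $B_L$. On $\mathcal B$, some point $t'$ of a fixed $u^{-2}$-net of $B_L$ then has $X(t')\ge u-2$. Fix $\varepsilon'>0$. The field $X(t'+\cdot)-X(t')r$ is independent of $X(t')$, so the Borell–TIS inequality gives
$$\mathbb P\big(X(t')\ge u-2,\ \|X(t'+\cdot)/u-r\|_{C^2(B_{5L})}>\varepsilon'\big)\le e^{-(1/2+c)u^2}.$$
Suppose instead that this norm is at most $\varepsilon'$. The maximizer $t$ of $X$ on $B(t',5L)$ then has $r(t-t')\ge1-2\varepsilon'$, so $|t-t'|\le C\sqrt{\varepsilon'}$. For small $\varepsilon'$, it is a clean peak in $B_{L+1}$. A union bound over the $O(u^{2d})$ net points proves the claim.

By (a) and Hölder's inequality, $\mathbb E|F|\mathbf 1_{\mathcal B}=o(\rho)$. Off $\mathcal B$, either $F=0$ or $B_{L+1}$ contains exactly one clean peak. We now use the weighted Kac–Rice formula for the zeros of $X'$ [Azaïs and Wschebor, 2009, Chapter 6; Armentano et al., 2025, Theorem 7.1]. Both of its sides are measures on pairs (point, path), so it holds for Borel weights. The contribution of the clean peak is
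$$(1+o(1))\,\rho\int_{B_{L+1}}\int_{-y_0}^\infty e^{-y-y^2/(2u^2)}\,\mathbb E\Big[\frac{|\det((1+y/u^2)\Lambda-Z/u)|}{\det\Lambda}\,F^{t,y}\,\mathbf 1_{t\text{ clean}}\Big]dy\,dt.$$
The ratio of determinants is bounded when $t$ is clean. For fixed $y$, this ratio and the indicator tend to $1$ in probability. All moments of $\zeta$ are bounded, so (b), (c) and dominated convergence finish the proof. ∎

The hypotheses persist when $L$ is increased, because $F=0$ when the clean peak lies outside the original ball $B_{L+1}$. Also, $\mathbb P(\max_{B_L}X\ge u-1)\le e^{-u^2/2+Cu}$. By Hölder's inequality, (a) therefore holds for every $q$ if $|F|$ is bounded by a polynomial in $u$ and $\|G\|_{C^K(B_L)}$.

### 3.2 Fisher information of the censored field

**Theorem 3 (Information bound).** *Assume $(\mathbb A)$ and let $m\in\mathcal M$. There are $\theta_0>0$ and $u_0$ such that, for $u\ge u_0$ and $n\ge1$, the censored field has a score on $[-\theta_0,\theta_0]$. That is, there are centred $\mathcal F$-measurable variables $\ell_\theta$ with*
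$$\mathbb E_{\theta}U-\mathbb E_0U=\int_0^{\theta}\mathbb E_\vartheta[U\ell_\vartheta]\,d\vartheta\tag{3}$$
*for every $\mathcal F$-measurable $U$ such that $\sup_\theta\mathbb E_\theta U^2<\infty$. The Fisher information $I_\theta=\mathbb E_\theta\ell_\theta^2$ satisfies*
$$\limsup_{u\to\infty,\ \theta\to0}\ \sup_{n\ge1}\ \frac{I_\theta}{u^2N}\le J.$$

*Proof.* **Step 1: a random cutoff.** Let $p:\mathbb R\to[0,1]$ be $C^1$, equal to $0$ on $(-\infty,-y_0]$ and to $1$ on $[0,\infty)$. Let $\square_z=z+[0,1]^d$ run over the $(2n)^d$ unit cells of the window. The maximum $X_z^*$ of $X$ on $\square_z$ is attained at an almost surely unique point $t_z$ [Kim and Pollard, 1990, Lemma 2.6]. Put
$$p_z=p\big(u(X_z^*-u)\big),\qquad\dot p_z=u\,p'\big(u(X_z^*-u)\big).$$
Take $b\in C_c^\infty$ with $0\le b\le1$ and $b=1$ on $\square_0+(\operatorname{supp}m\cup\{0\})$. With $b_z=b(\cdot-z)$, define
$$\chi=1-\prod_z(1-p_zb_z).$$
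Then $\chi=1$ on $\{t\in\mathcal T:X(t)\ge u\}$. Ordering the cells lexicographically, we also put
$$\chi_z=p_zb_z\prod_{z'<z}(1-p_{z'}b_{z'}),\qquad\tilde\chi_z=b_z\prod_{z'\ne z}(1-p_{z'}b_{z'}).$$
Thus $\chi=\sum_z\chi_z$, $\|\chi_z\|_{C^K}\le Cp_z$ and $\tilde\chi_z=\partial\chi/\partial p_z$.

**Step 2: Malliavin calculus.** The Cameron–Martin space $\mathfrak H$ of $X$ has norm $\|g\|_{\mathfrak H}^2=\int|\hat g|^2/f$. By part 2 of $(\mathbb A)$, this norm is dominated by the Sobolev norm of order $K$. The supports of the $b_z$ have bounded overlap, so
$$\Big\|\sum_zg_z\Big\|_{\mathfrak H}^2\le C\sum_z\|g_z\|_{C^K}^2\quad\text{if }\operatorname{supp}g_z\subset\operatorname{supp}b_z.\tag{4}$$

Let $D$ be the Malliavin derivative and let $\boldsymbol\delta$ be its adjoint. Every $v\in\mathbb D^{1,2}(\mathfrak H)$ lies in the domain of $\boldsymbol\delta$, and
$$\mathbb E\,\boldsymbol\delta(v)^2=\mathbb E\|v\|_{\mathfrak H}^2+\mathbb E\operatorname{tr}(Dv\circ Dv)\tag{5}$$
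[Nualart, 2006, Proposition 1.3.1].

Passing to the limit from maxima over finite sets gives $DX_z^*=r(\cdot-t_z)$. For deterministic $g\in C_c^\infty$, the product $gG$ is a Gaussian element of $\mathfrak H$. Its derivative is the operator $v\mapsto g\,(k*v)$, with squared Hilbert–Schmidt norm $\mathbb E\|gG\|_{\mathfrak H}^2$. Now $\chi$ is a polynomial in the $p_z$ with coefficients in $C_c^\infty$. Hence $\chi G\in\mathbb D^{1,2}(\mathfrak H)$ and $D(\chi G)=\mathcal A_1+\mathcal A_2$, where
$$\mathcal A_1v=\chi\,(k*v),\qquad\mathcal A_2v=\sum_z\dot p_z\,v(t_z)\,\tilde\chi_zG.$$

**Step 3: the score.** Let $U=\Phi(X(x_1),\dots,X(x_j))$ with $x_i\in\mathcal T$. Suppose that $\Phi$ is smooth and bounded with bounded derivatives, and that $\partial_i\Phi$ vanishes when its $i$-th argument is below $u$. These variables form an algebra that generates $\mathcal F$. Gaussian interpolation and integration by parts give
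$$\frac d{d\theta}\mathbb E_\theta U=\frac12\sum_{i,l}m(x_i-x_l)\,\mathbb E\,\partial_{il}\Phi=\frac12\,\mathbb E\sum_iG(x_i)\,\partial_i\Phi.$$
Whenever $\partial_i\Phi\neq0$ we have $\chi(x_i)=1$, so we may replace $G$ by $\chi G$. Therefore
$$\frac d{d\theta}\mathbb E_\theta U=\frac12\,\mathbb E\langle DU,\chi G\rangle_{\mathfrak H}=\mathbb E[U\ell_\theta],\qquad\ell_\theta:=\tfrac12\,\mathbb E[\boldsymbol\delta(\chi G)\mid\mathcal F].\tag{6}$$
This identity shows that $\ell_\theta$ does not depend on $p$. Moreover $4I_\theta\le\mathbb E\,\boldsymbol\delta(\chi G)^2$.

**Step 4: the trace in (5).** Since $\mathcal A_2$ has finite rank,
$$\operatorname{tr}(\mathcal A_1\mathcal A_2)=\sum_z\dot p_z\,\chi(t_z)\,\big(k*(\tilde\chi_zG)\big)(t_z),\qquad\operatorname{tr}\mathcal A_2^2=\sum_{z,z'}\dot p_z\dot p_{z'}\,(\tilde\chi_zG)(t_{z'})\,(\tilde\chi_{z'}G)(t_z).$$
We apply Lemma 2, centred at $z$ and with $L$ large, to four local functionals.

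| Functional | Limit at a peak $t$ interior to $\square_z$ |
|---|---|
| $u^{-2}\dot p_z\,\chi(t_z)\,(k*(\tilde\chi_zG))(t_z)$ | $p(y)p'(y)J$ |
| $u^{-2}\sum_{z'}\dot p_z\dot p_{z'}(\tilde\chi_zG)(t_{z'})(\tilde\chi_{z'}G)(t_z)$ | $p'(y)^2\,\widetilde Y(0)^2$ |
| $p_z^2$ | $p(y)^2$ |
| $u^{-2}\Vert\chi_zG-up_z\,m(\cdot-t_z)\Vert_{C^K}^2$ | $0$ |

Condition (a) holds by the remark after Lemma 2. For (b), call a cell active if $X_{z'}^*>u-y_0/u$. At a clean peak, $G$ and its first $K$ derivatives are locally bounded by $C(u+\zeta)$. Every nearby active cell has $|t_{z'}-t|\le C\sqrt{y+y_0}/u$. Since $m(0)=0$, it follows that $|G(t_{z'})|\le C(1+|y|+\zeta)$. This gives (b).

For (c), let $t$ be interior to $\square_z$. With probability tending to one, $z$ is the only active cell nearby. Then $t_z=t$, $p_z=p(y)$, $\dot p_z=up'(y)$, $\tilde\chi_z=b_z$ and $G(t)=\widetilde Y(0)$. Also $b_zG/u\to m(\cdot-t)$ in $C^K$. This gives the limits in the table. If $t\notin\square_z$, all four limits are zero.

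The convergence of the expectations is uniform in $z$ and $n$, because the window has only finitely many possible shapes near a cell. Summing over $z$ gives
$$\mathbb E\big[2\operatorname{tr}(\mathcal A_1\mathcal A_2)+\operatorname{tr}\mathcal A_2^2\big]=u^2N\Big(J\int(2pp'+p'^2)e^{-y}dy+o(1)\Big).$$
Next, apply (4) to $\chi$ times an independent copy of $G$. This gives $|\operatorname{tr}\mathcal A_1^2|\le\|\mathcal A_1\|_{\rm HS}^2\le C\sum_zp_z^2$, whose expectation is $O(N)$.

**Step 5: the norm in (5).** By (4) and the last row of the table,
$$\mathbb E\Big\|\chi G-u\sum_zp_z\,m(\cdot-t_z)\Big\|_{\mathfrak H}^2=o(u^2N).$$
Furthermore,
$$\Big\|\sum_zp_z\,m(\cdot-t_z)\Big\|_{\mathfrak H}^2=J\sum_zp_z^2+\sum_{z\ne z'}p_zp_{z'}\,(k*m)(t_z-t_{z'}).$$
We claim that $\sup_{z\ne z'}\mathbb E\,p_zp_{z'}=o(\rho)$. For touching cells this follows from Lemma 2, with limit zero. For other pairs, the field $X(t)+X(t')$ on $\square_z\times\square_{z'}$ has variance at most $4-c$. By the Borell–TIS inequality, it exceeds $2u-2$ with probability at most $e^{-(1/2+c)u^2}$, uniformly in the pair.

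Since $k*m$ is a Schwartz function, the off-diagonal sum has expectation $o(N)$. Combining this with Step 4, we obtain, uniformly in $n$,
$$\frac{I_\theta}{u^2N}\le\frac J4\int_{\mathbb R}(p+p')^2e^{-y}\,dy+o(1).\tag{7}$$

**Step 6: the choice of $p$.** For $p_*(y)=\min(1,e^{2y})$, the integral in (7) equals
$$9\int_{-\infty}^0e^{3y}dy+\int_0^\infty e^{-y}dy=4.$$
The functions $p$ allowed in Step 1 approximate $p_*$ and its derivative in $L^2(e^{-y}dy)$. This proves the bound on $I_\theta$.

In particular, $I_\theta$ is bounded on some $[-\theta_0,\theta_0]$ for each $u\ge u_0$ and each $n$. The integrated form of (6) then extends to bounded $\mathcal F$-measurable $U$ by the monotone class theorem. Truncation gives (3). ∎

**Remark 1.** The cutoff has to start acting below the threshold, and the way it does so affects the constant in (7). Corollary 7 shows that, with the choice $p_*$, nothing is lost in the minimax bound.

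### 3.3 A lower bound for all estimators

Fix a symmetric matrix $A$ that is not a multiple of the identity, so that $V(A)>0$. Put $\psi(\theta)=\langle A,S_\theta\rangle$ and
$$\mathcal R(m,R)=\inf_U\ \sup_{|\theta|\le R/(u\sqrt N)}u^2N\,\mathbb E_\theta\big(U-\psi(\theta)\big)^2.$$
The infimum is over all $\mathcal F$-measurable estimators. They may depend on $r$, $m$, $R$ and $u$.

**Theorem 4 (Local minimax bound).** *Under $(\mathbb A)$, in the high-level regime,*
$$\sup_{m\in\mathcal M,\ R>0}\ \liminf\ \mathcal R(m,R)\ge V(A).$$

*Proof.* We use the van Trees argument [Gill and Levit, 1995]. By projecting $U$ on the range of $\psi$, we may assume that it is bounded. Let $\bar I$ be the supremum of $I_\theta$ on the parameter interval. Let $\Pi$ be a rescaled smooth density supported in that interval, with $\int\Pi'^2/\Pi=Cu^2N/R^2$.

By (3), $|(\mathbb E_\theta U)'|^2\le\bar I\operatorname{Var}_\theta U$ almost everywhere. Integration by parts and the Cauchy–Schwarz inequality give
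$$\Big(\int\psi'\Pi\Big)^2=\Big(\int(\mathbb E_\theta U)'\,\Pi+\int(\mathbb E_\theta U-\psi)\,\Pi'\Big)^2\le\Big(\bar I+\int\frac{\Pi'^2}\Pi\Big)\int\mathbb E_\theta(U-\psi)^2\,\Pi.$$
By Theorem 3, $\liminf\mathcal R(m,R)\ge\psi'(0)^2/(J+C/R^2)$.

It remains to choose $m$, and for this we work at $\theta=0$. Define $g$ by $\hat g=af$, with $a$ as in (1). Then $g$ is even and $g(0)=0$. Also
$$\|g\|_{\mathfrak H}^2=V(A),\qquad\psi'(0)=\int a\hat m=\langle g,m\rangle_{\mathfrak H},\qquad J=\|m\|_{\mathfrak H}^2.$$
Functions with Fourier transform in $C_c^\infty$ are dense in $\mathfrak H$. Each is a limit of $C_c^\infty$ functions in every Sobolev norm, so $C_c^\infty$ is dense in $\mathfrak H$. Evaluation at $0$ is continuous on $\mathfrak H$. After symmetrizing and subtracting a small multiple of a fixed even bump, we can thus approximate $g$ by elements of $\mathcal M$. Let $m\to g$ and $R\to\infty$. ∎

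### 3.4 Asymptotic distributions of estimators

The contour method weights each spot by the area of its boundary. At a high level, however, a small spot reveals the anisotropy as precisely as a large one. This suggests equal weights.

**The equal-weight estimator.** Let $O$ be a bounded component of $\{X>u\}$. Let $\bar t(O)$ and $\operatorname{Cov}(O)$ be the mean and covariance of the uniform law on $O$, and put
$$H(O)=(\det\operatorname{Cov}(O))^{1/d}\operatorname{Cov}(O)^{-1}.$$
If $O$ is bounded by a translated dilate of $Q_H$, then $H(O)=H/(\det H)^{1/d}$.

We discard large, crowded or elongated components. For $S'$ positive definite, measure lengths by $(t^\top S't)^{1/2}$ and put
$$\operatorname{size}(O;S')=\max\Big\{\operatorname{diam}O,\ \frac1{\operatorname{dist}(O,\{X>u\}\setminus O)},\ \frac{(\det S')^{1/d}}d\operatorname{tr}\big(S'^{-1}H(O)\big)\Big\}.$$
Set $\varpi(O;S')=\min\{1,(3-\operatorname{size}(O;S'))_+\}$. With $\mathcal T'=(-n+\sqrt n,\,n-\sqrt n)^d$, define
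$$\widehat S_{\rm E}=s\big(M(\widehat S_{\rm C})\big),\qquad M(S')=\sum_{O:\ \bar t(O)\in\mathcal T'}\varpi(O;S')\,H(O).$$
We take $\widehat S_{\rm E}=\widehat S_{\rm C}$ if the sum vanishes. Components and distances are read from the image. For $S'$ near $S$ and $n$ large, this gives the same sum as reading them in the whole space.

**Theorem 5 (Limit laws at a high level).** *Assume $(\mathbb A)$, let $m\in\mathcal M$, and let $\theta=O(1/(u\sqrt N))$, for instance $\theta=0$. The following hold under $\mathbb P_\theta$ in the high-level regime.*

1. *The contour estimator satisfies*
$$u\sqrt N\,(\widehat S_{\rm C}-S_\theta)\Rightarrow\sqrt{\gamma_d}\;\mathbf Z,\qquad\gamma_d=\frac{\Gamma(d)}{\Gamma(\frac{d+1}2)^2}.$$
2. *There is a deterministic matrix $\Delta=o(1/u)$, depending only on $u$ and the unperturbed covariance $r$, such that*
$$u\sqrt N\,(\widehat S_{\rm E}-\Delta-S_\theta)\Rightarrow\mathbf Z.$$
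*If the unperturbed field is affine, then $\Delta=0$.*

*Proof.* We begin with a general limit theorem. Call a signed random measure $\mu$, depending on $u$ and $\theta$, *admissible* if:

- it is a translation-covariant function of $X$;
- for some fixed $L_0$ and all $R$, its restriction to $B_R$ depends only on $X$ in $B_{R+L_0}$, and vanishes almost surely unless $X$ exceeds $u$ there;
- $\mathbb E[|\mu|(B_1)^q]\le e^{-u^2/2+o(u^2)}$ for some $q>2$.

Fix a nonnegative $\eta\in C_c^\infty$ with $\sum_{z\in\mathbb Z^d}\eta(\cdot-z)=1$. Say that $\mu$ has *profile* $\xi(y,Z)$ if $F=\int\eta\,d\mu$ satisfies (b) and (c) of Lemma 2, with $y_0=0$, $L$ large and $F_\infty^{t,y}=\eta(t)\xi(y,Z)$.

**Lemma 6.** *Let $\mu$ be admissible with profile $\xi$, and let $y$ be standard exponential and independent of $Z$. In the high-level regime, with $\theta\to0$,*
$$\frac{\mathbb E\mu(\mathcal T)}N\to\mathbb E\xi,\qquad\frac{\operatorname{Var}\mu(\mathcal T)}N\to\mathbb E\xi^2,\qquad\frac{\mu(\mathcal T)-\mathbb E\mu(\mathcal T)}{\sqrt N}\Rightarrow\mathcal N(0,\mathbb E\xi^2).$$
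*The same holds with $\mathcal T'$ in place of $\mathcal T$.*

The lemma is proved in Appendix A.3. It extends to matrix-valued measures by taking linear combinations.

**Step 1: the shape of a spot.** At a clean peak $t$ with $y>0$, put $\lambda=\sqrt y/u\le\sqrt\varepsilon$. Define $e$ by
$$\frac uy\big(X(t)-X(t+\lambda x)\big)=\frac12x^\top\Lambda x+e(x)$$
on a fixed ball containing $\{x^\top\Lambda x\le4\}$. Then $e(0)=0$, $e'(0)=0$ and
$$e''(x)=-X''(t+\lambda x)/u-\Lambda=-Y''(\lambda x)/u+O(y/u^2).$$
Hence, in the $C^2$ norm on this ball,
$$\|e\|\le C\min\{\varepsilon,(y+\zeta)/u\},\qquad ue\longrightarrow-\tfrac12x^\top Zx\quad\text{in probability for fixed }y.\tag{8}$$
The spot is bounded by $t+\lambda Q(e)$, where $Q(e)=\{\frac12x^\top\Lambda x+e=1\}$.

Let $\Phi$ be a smooth function of finitely many surface integrals $\int g(x,\nu)\,d\mathcal H^{d-1}$ with $g$ smooth. By the divergence theorem, these include the moments of the enclosed region. Lemma 8 and (8) give
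$$|\Phi(Q(e))-\Phi(Q_\Lambda)|\le C\|e\|,\qquad u\big(\Phi(Q(e))-\Phi(Q_\Lambda)\big)\to-\frac d{d\tau}\Phi(Q_{\Lambda+\tau Z})\Big|_{\tau=0}.\tag{9}$$

**Step 2: the contour estimator.** Put $w(y)=y^{(d-1)/2}/\Gamma(\frac{d+1}2)$, so that $\mathbb Ew=1$ and $\mathbb Ew^2=\gamma_d$. With $c_0=|Q_\Lambda|\,\Gamma(\frac{d+1}2)$, consider
$$\mu_0=\frac{u^{d-1}}{c_0}\,\mathcal H^{d-1}|_{\mathcal L},\qquad\mu_1=u\big(\nu\nu^\top-\Sigma(\Lambda)\big)\,\mu_0.$$
Both measures are admissible by Lemma 9. By (9), $\mu_0$ has profile $w(y)$. At a clean peak,
$$\int\eta\,d\mu_1=\frac{u\,w(y)}{|Q_\Lambda|}\int_{Q(e)}\eta(t+\lambda x)\big(\nu\nu^\top-\Sigma(\Lambda)\big)\,d\mathcal H^{d-1}(x).$$
Expand $\eta(t+\lambda x)=\eta(t)+\lambda\,\eta'(t)\cdot x+O(\lambda^2)$. By (9), the contribution of the first term tends to $-\eta(t)w(y)\,d\Sigma_\Lambda[Z]$. The integral of the second vanishes on $Q_\Lambda$ by central symmetry, so it contributes $O(w(y)u\lambda\|e\|)$. The third contributes $O(w(y)u\lambda^2)$. These two errors tend to zero, and all three terms satisfy (b).

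Thus $\mu_1$ has profile $-w(y)\,d\Sigma_\Lambda[Z]$. Its mean is exactly zero by (2). Lemma 6 yields
$$u\sqrt N\,\big(s(\mathcal C(\mathcal L\cap\mathcal T))-\Sigma(S_\theta)\big)=\frac{\mu_1(\mathcal T)/\sqrt N}{\mu_0(\mathcal T)/N}\Rightarrow\sqrt{\gamma_d}\;d\Sigma_\Lambda[Z].$$
Since $\Sigma=\Sigma\circ s$, we have $d\Sigma_\Lambda[Z]=d\Sigma_S[\mathbf Z]$. Lemma 1 and the delta method prove part 1.

**Step 3: removing the pilot estimator.** On a small fixed neighbourhood of $S_0$, the maps $S'\mapsto\log\operatorname{size}(O;S')$ are uniformly Lipschitz. Hence so are the maps $\varpi(O;\cdot)$.

Components with positive weight somewhere in this neighbourhood have bounded diameter and bounded $H(O)$, and they are uniformly separated. So boundedly many of them have their centre in a given cell. At a clean peak the weight is $1$ throughout the neighbourhood, provided $\varepsilon$ is small and $L$ is large. By Lemma 2, the mean number of components in the sum with nonconstant weight is $o(N)$. Part 1 now gives
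$$M(\widehat S_{\rm C})-M(S_0)=o_{\mathbb P}(\sqrt N/u).\tag{10}$$

Write $M=M(S_0)$ and $c_1=\operatorname{tr}\Lambda_0/(\det\Lambda_0)^{1/d}$. Put
$$W=\frac{\operatorname{tr}M}{c_1},\qquad U_\theta=\frac{u\,(M-S_\theta\operatorname{tr}M)}{c_1},\qquad\text{so that}\quad s(M)-S_\theta=\frac{U_\theta}{uW}.$$
Both $W$ and $U_\theta$ are the mass of $\mathcal T'$ under an admissible measure with atoms at the points $\bar t(O)$. By (9), the profiles are $1$ and $-\mathbf Z$. Hence
$$\frac{U_\theta-\mathbb E_\theta U_\theta}{\sqrt N}\Rightarrow\mathbf Z,\qquad\mathbb E_0U_0=o(N),\qquad\mathbb E_\theta W\sim N,\qquad\operatorname{Var}_\theta W=O(N).\tag{11}$$

Define
$$\Delta=s(\mathbb E_0M)-S_0=\frac{\mathbb E_0U_0}{u\,\mathbb E_0W}=o(1/u).$$
By stationarity, $\Delta$ does not depend on $n$. If the field is affine, the change of variable $t\mapsto S_0^{1/2}t$ makes it isotropic and makes the weights rotation invariant. It also turns $H(O)$ into a constant multiple of $S_0^{-1/2}H(O)S_0^{-1/2}$. So $S_0^{-1/2}(\mathbb E_0M)S_0^{-1/2}$ is a multiple of the identity, and $\Delta=0$.

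**Step 4: the bias does not move with $\theta$.** We show that
$$\mathbb E_\theta W-\mathbb E_0W=O(\sqrt N),\qquad\mathbb E_\theta U_\theta-\mathbb E_0U_0=o(\sqrt N).\tag{12}$$
Theorem 3 and Lemma 6 hold along every sequence of parameters tending to $0$. Their bounds are therefore uniform between $0$ and $\theta$. In particular $|(\mathbb E_\theta W)'|\le(I_\theta\operatorname{Var}_\theta W)^{1/2}=O(uN)$, which gives the first estimate.

For the second, we compare $U_\theta$ with a statistic whose mean is known. Fix $\tau>0$ and put
$$j_\tau(t)=\frac{u^d\det\Lambda_0}{|B_\tau|}\,\mathbf 1\{X(t)>u,\ |X'(t)|\le\tau\},\qquad P_\theta=\int_{\mathcal T'}j_\tau\,(X''+\Lambda_\theta X)\,dt.$$
The statistic $P_\theta$ is $\mathcal F$-measurable. Under $\mathbb P_\theta$, the matrix $X''(t)+\Lambda_\theta X(t)$ is centred and independent of $(X(t),X'(t))$. So $\mathbb E_\theta P_\theta=0$, and Jensen's inequality shows that the measure defining $P_\theta$ is admissible.

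On the spot of a clean peak, $X'$ is injective with Jacobian at least $cu^d$, so $\int j_\tau\le C$ there. On this spot, $X''+\Lambda_\theta X$ is bounded by $C(y+\zeta)$ and tends to $Z$. After a dilation by $u$ about the peak, the set where $j_\tau>0$ converges to $\{x^\top\Lambda_0x<2y,\ |\Lambda_0x|\le\tau\}$.

The profile of $P_\theta$ is therefore $w_\tau(y)Z$, where $w_\tau(y)$ is the fraction of $\{|\Lambda_0x|\le\tau\}$ on which $x^\top\Lambda_0x<2y$. Note that $\mathbb E(w_\tau-1)^2=O(\tau^2)$.

Let $U^\tau_\theta=U_\theta+ds_{\Lambda_0}[P_\theta]$. It has the same mean as $U_\theta$ under $\mathbb P_\theta$, and its profile is $(w_\tau-1)\mathbf Z$. It is a combination of fixed statistics with coefficients smooth in $\theta$. So (3) gives, for almost every $\theta$,
$$\frac d{d\theta}\mathbb E_\theta U_\theta=\mathbb E_\theta[U^\tau_\theta\ell_\theta]-u\,(\mathbb E_\theta W)\,\partial_\theta S_\theta+ds_{\Lambda_0}[\partial_\theta\Lambda_\theta]\ \mathbb E_\theta\!\int_{\mathcal T'}j_\tau X.$$
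By Theorem 3 and Lemma 6, the first term has norm at most $uN(C\tau+o(1))$. Next,
$$\mathbb E_\theta\int_{\mathcal T'}j_\tau X=|\mathcal T'|\,u^d\phi(u)\det\Lambda_0\,\frac{\mathbb P_\theta(|X'(0)|\le\tau)}{|B_\tau|}=uN\big(1+O(\tau^2)+o(1)\big).$$
Since $\partial_\theta S_\theta=ds_{\Lambda_\theta}[\partial_\theta\Lambda_\theta]$, the last two terms cancel up to $uN(O(\tau^2)+o(1))$. Integrate from $0$ to $\theta=O(1/(u\sqrt N))$, take the high-level limit, and then let $\tau\to0$. This proves (12).

Finally,
$$u\sqrt N\,\big(s(M)-S_\theta-\Delta\big)=\sqrt N\,\frac{U_\theta-\mathbb E_0U_0}W+\sqrt N\,\mathbb E_0U_0\,\frac{\mathbb E_0W-W}{W\,\mathbb E_0W}.$$
By (11) and (12), the first term converges in law to $\mathbf Z$ and the second is $o_{\mathbb P}(1)$. By (10), $\widehat S_{\rm E}-s(M)=o_{\mathbb P}(1/(u\sqrt N))$. This proves part 2. ∎

**Corollary 7 (Exact local minimax risk).** *Under $(\mathbb A)$, in the high-level regime,*
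$$\sup_{m,R}\ \liminf\ \mathcal R(m,R)=\sup_{m,R}\ \limsup\ \mathcal R(m,R)=V(A).$$
*The same holds when the observation is the image $\mathcal E$ alone.*

*Proof.* Project $\langle A,\widehat S_{\rm E}-\Delta\rangle$ on the range of $\psi$ over $|\theta|\le R/(u\sqrt N)$. This does not increase the error, and it makes the normalized loss bounded. By Theorem 5, the upper limit of the risk is at most $V(A)$ along every sequence of parameters in this interval. Theorem 4 gives the reverse inequality. ∎

**Consequences and practical reading.** The following statements concern the high-level regime under $(\mathbb A)$.

*Room for improvement.* The efficiency $1/\gamma_d$ of the contour method does not depend on the covariance or on the entry of $S$ being estimated.

| $d$ | $2$ | $3$ | $4$ | $5$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $1/\gamma_d$ | $\pi/4$ | $1/2$ | $3\pi/32$ | $1/6$ | $\sim2^{-d}\sqrt{2\pi d}$ |

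In the plane, its standard error can be reduced by about $11\%$ in the local minimax sense, and no further. Knowing the field inside the spots does not lower this limit.

*Testing.* Suppose that $S=\mathrm{Id}/d$, which is the hypothesis of quasi-isotropy, and that $m''(0)$ is not a multiple of the identity. Then $\|S_\theta-S\|\asymp|\theta|$. By (3), the power of any test at $\theta$ exceeds its level by at most $C|\theta|u\sqrt N$. These alternatives are therefore undetectable when the anisotropy is $o(1/(u\sqrt N))$.

## 4 Discussion

**Comparison with full observation.** The oracle $s(\int_{\mathcal T}X'X'^\top)$ has mean squared error $O(1/|\mathcal T|)$, because $r''$ is square integrable. The minimax risk from the image is larger by a factor at least of order $1/(u^2\rho)\asymp u^{-d-1}e^{u^2/2}$. So, under $(\mathbb A)$, the near equivalence that Azaïs et al. [2025] observed at moderate levels cannot extend to high levels, whatever method is used. Our results do not give the best constant at a fixed moderate level.

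**Analytic fields.** The lower bound on $f$ is what allows compactly supported changes of the path. It excludes the Gaussian covariance used in the simulations of Azaïs et al. [2025]. That field is analytic, so the censored field determines it as soon as the image is not empty. Adding an arbitrarily small Matérn component of smoothness greater than $2$ restores $(\mathbb A)$.

**Recentring.** The estimating equation (2) is exactly unbiased for every covariance, which is an advantage of the contour method. For a field that is not affine, our efficient estimator uses $\Delta$. This is enough to determine the local minimax risk, but it is not a procedure based on the data alone. We have not shown that $\Delta$ can be estimated from the image with negligible error.

## A Appendix

### A.1 Calculations on ellipsoids

*Proof of Lemma 1.* We have $\Sigma(H)=s(\Psi(H^{-1}))$, where $\Psi(P)=\int_{\mathbb S^{d-1}}\nu\nu^\top(\nu^\top P\nu)^{-(d+1)/2}d\nu$. For symmetric $\dot P\ne0$,
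$$\langle d\Psi_P[\dot P],\dot P\rangle=-\frac{d+1}2\int(\nu^\top\dot P\nu)^2(\nu^\top P\nu)^{-(d+3)/2}\,d\nu<0.$$
So $\Psi$ is injective on the convex cone of positive definite matrices, with invertible differential. It is homogeneous of nonzero degree. It therefore induces a diffeomorphism of the set of rays onto an open set of rays. ∎

**Lemma 8.** *Let $g$ be smooth. If $e(0)=0$, $e'(0)=0$ and the $C^2$ norm $\|e\|$ is small, then*
$$\int_{Q(e)}g(x,\nu)\,d\mathcal H^{d-1}=\int_{Q_\Lambda}g(x,\nu)\,d\mathcal H^{d-1}+T_g(e)+O(\|e\|^2),$$
*where $T_g$ is a bounded linear form on $C^2$ that depends continuously on $\Lambda$.*

*Proof.* In each direction $\sigma\in\mathbb S^{d-1}$, convexity gives a unique point $R\sigma\in Q(e)$. Let $v=R\Lambda\sigma+e'(R\sigma)$, and let $R_0$ be the radius for $e=0$. Taylor's formula gives
$$R=R_0-\frac{e(R_0\sigma)}{R_0\,\sigma^\top\Lambda\sigma}+O(\|e\|^2),\qquad v=R\Lambda\sigma+e'(R_0\sigma)+O(\|e\|^2).$$
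The integral equals $\int g(R\sigma,v/|v|)\,R^{d-1}|v|\,(v\cdot\sigma)^{-1}d\sigma$. Its integrand is smooth in $(R,v)$, and a first-order expansion concludes. ∎

Since $Q(\frac\tau2x^\top Zx)=Q_{\Lambda+\tau Z}$, the value $T_g(\frac12x^\top Zx)$ is the derivative that appears in (9).

### A.2 Moments of the level set

**Lemma 9.** *There is $q>2$ such that $\mathbb E|\mathcal L\cap B_1|^q\le Cu^3\phi(u)$ for large $u$.*

*Proof.* By Bulinskaya's lemma, $\mathcal L$ is almost surely a $C^2$ hypersurface [Azaïs and Wschebor, 2009, Chapter 6]. Its normal satisfies $\sum_i|\nu_i|\ge1$. By the area formula and Jensen's inequality, it suffices to bound $\mathbb E\,\mathfrak n^q$. Here $\mathfrak n$ counts the solutions of $g=u$, and $g$ is the restriction of $X$ to a segment of length $2$ parallel to an axis.

For some $\beta\in(0,1)$, the $\beta$-Hölder constant of $g''$ has a Gaussian tail. Let $j\ge u$ be an integer. This constant is at most $Cuj^{\beta/2}$, except with probability $e^{-u^2j^\beta}$.

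If $\mathfrak n>2j$, one of $j$ equal subintervals contains three solutions. By Rolle's theorem, at its left end
$$|g''|\le Cuj^{-\beta/2},\qquad|g'|\le Cuj^{-1-\beta/2},\qquad|g-u|\le Cuj^{-2-\beta/2}\le C/u.$$
The density of $(g,g',g'')$ is at most $C\phi(u)$ on this set. Hence
$$\mathbb P(\mathfrak n>2j)\le Cu^3\phi(u)\,j^{-2-3\beta/2}+e^{-u^2j^\beta}.$$
Take $q=2+\beta$ and sum over $j\ge u$ against $j^{q-1}$. The values $\mathfrak n\le2u+2$ contribute at most $Cu^{q-1}\mathbb E\,\mathfrak n\le Cu^2\phi(u)$, by Rice's formula. ∎

### A.3 Mixing and proof of Lemma 6

**Mixing.** Let $\operatorname{mc}(R)$ be the supremum of the correlation between square-integrable functions of $X|_{D_1}$ and $X|_{D_2}$, over all sets $D_1,D_2$ at distance at least $R$. We claim that $\operatorname{mc}(R)$ decays faster than any power of $R$.

Multiply $r$ by a rescaled smooth cutoff that vanishes on $B_{R/2}$ and equals $1$ outside $B_R$. By part 3 of $(\mathbb A)$, every Schwartz seminorm of the product $r_R$ decays faster than any power of $R$. By part 2, so does $\sup|\hat r_R|/f$.

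The covariance of two linear combinations of values on $D_1$ and $D_2$ is unchanged when $r$ is replaced by $r_R$. By the Cauchy–Schwarz inequality in the spectral domain, their correlation is at most $\sup|\hat r_R|/f$. For jointly Gaussian families, the maximal correlation of the $\sigma$-fields equals that of the linear spans [Kolmogorov and Rozanov, 1960]. This proves the claim.

Now let each $F_z$ be a centred function of $X$ on $B(z,L)$, and let $q\ge2$. For any finite set of indices,
$$\mathbb E\Big|\sum_zF_z\Big|^q\le C\Big(\sum_z\mathbb E|F_z|^q+\Big(\sum_z\mathbb EF_z^2\Big)^{q/2}\Big).\tag{13}$$
Indeed, Utev and Peligrad [2003, Theorem 2.1] prove this inequality for centred sequences in which any two disjoint subfamilies have maximal correlation at most $1/2$. It suffices to split $\mathbb Z^d$ into finitely many translates of a sparse lattice.

*Proof of Lemma 6.* Put $F_z=\int\eta(\cdot-z)\,d\mu$ and fix $q'\in(2,q)$. Lemma 2 gives $\mathbb E|F_0|^{q'}=O(\rho)$, together with
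$$\frac{\mathbb EF_0}\rho\to\mathbb E\xi,\qquad\frac{\operatorname{Cov}(F_0,F_z)}\rho\to\mathbb E\xi^2\int\eta(t)\eta(t-z)\,dt.$$
By stationarity $\mathbb E\mu(\mathcal T)=|\mathcal T|\,\mathbb EF_0$, which proves the first assertion.

For large $|z|$, the normalized covariances are dominated by the summable sequence $C\operatorname{mc}(|z|-2L)$. Their limits add up to $\mathbb E\xi^2$. Hence, for any boxes $\mathcal D\subset\mathbb Z^d$ whose sides tend to infinity,
$$\operatorname{Var}\sum_{z\in\mathcal D}F_z=\rho\,|\mathcal D|\,\big(\mathbb E\xi^2+o(1)\big).\tag{14}$$

Write $\mu(\mathcal T)=\sum_z\int_{\mathcal T}\eta(\cdot-z)\,d\mu$. The terms equal $F_z$ on a box of side $2n+O(1)$, and there are $O(n^{d-1})$ other nonzero terms. Each of these vanishes unless $X$ exceeds $u$ nearby. By Hölder's inequality, its second moment is at most $e^{-u^2/2+o(u^2)}$. By (13) and $n\ge e^{cu^2}$, their sum has variance $o(N)$. With (14), this proves the second assertion.

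Finally, cut the box into $j\asymp n^{d/2}$ cubes of side $\lfloor n^{1/2}\rfloor$, separated by corridors of width $\lfloor n^{1/4}\rfloor$. The remaining $o(n^d)$ indices contribute variance $o(N)$, by (13). The joint characteristic function of the block sums differs from the product of the marginal ones by at most $Cj\operatorname{mc}(n^{1/4}-C)$, which tends to zero.

By (14), the variances of the block sums add up to $N(\mathbb E\xi^2+o(1))$. By (13), their centred absolute moments of order $q'$ add up to at most
$$C\big(N+j(N/j)^{q'/2}\big)=o(N^{q'/2}).$$
Lyapunov's theorem gives the third assertion. The proof for $\mathcal T'$ is the same, since $|\mathcal T'|\sim|\mathcal T|$. ∎
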